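# On the number of sample bits needed in regularized Shannon sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many bits of the equispaced samples of a bandlimited function must be read to compute its value at a fixed point between two nodes with error at most $2^{-n}$. The function is real with $L^2$ norm at most 1, the oversampling parameter $\lambda>0$ is fixed, and each sample is read from its leading bit on. The answer is $n^2/\log_2(1+2\lambda)+\mathcal O(n\ln n)$. It is attained by an explicit regularized Shannon sampling formula which omits many nodes inside its range. The lower bound holds for adaptive, nonlinear and randomized algorithms. We also find the exact leading constant when the precision may not increase with the distance from the point. This constant is strictly larger. Consequently, under worst-case noise no monotone window function, such as the Gaussian, B-spline or sinh-type window, attains the minimum.

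*AMS Subject Classifications:* 94A20, 41A44, 65Y20.

## 1 Introduction

The sampling theorem of Whittaker, Kotelnikov and Shannon recovers a bandlimited function from its values on a grid. We use the grid $\mathbb Z$ and write $\hat f(\omega)=\int_{\mathbb R}f(x)\,\mathrm e^{-\mathrm i\omega x}\,\mathrm dx$ and $\operatorname{sinc}x=(\sin x)/x$. Let $\mathcal B_\delta$ be the space of real continuous $f\in L^2(\mathbb R)$ with $\operatorname{supp}\hat f\subseteq[-\delta,\delta]$. Then
$$f(t)=\sum_{\ell\in\mathbb Z}f(\ell)\operatorname{sinc}(\pi(t-\ell)),\qquad f\in\mathcal B_\pi. \tag{1.1}$$
Throughout, $\delta=\pi/(1+\lambda)$ with a fixed *oversampling parameter* $\lambda>0$, and $U_\delta$ is the $L^2$ unit ball of $\mathcal B_\delta$.

In practice one has finitely many inexact samples $\tilde f_\ell$. Kircheis, Potts and Tasche [8] studied the *regularized Shannon sampling formula*
$$(R_{\varphi,m}\tilde f)(t)=\sum_{|t-\ell|\le m}\tilde f_\ell\operatorname{sinc}(\pi(t-\ell))\,\varphi(t-\ell) \tag{1.2}$$
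for *monotone window functions*, i.e., even $\varphi\colon\mathbb R\to[0,1]$ which are non-increasing on $[0,\infty)$. For the sinh-type window they obtained the error rate $\mathrm e^{-m(\pi-\delta)}$, which doubles the exponent of the Gaussian window [14]; see also [9, 10]. Separately, they showed robustness against noise of a common size in all samples.

The behavior for exact samples is now well understood. Improving a lower bound of [13], Huang and Zhang [6] proved that the minimal worst-case error from the $2m$ nearest samples has the order $m^{-1/2}\tan^{2m+1/2}(\delta/4)$. Chen and Zhang [3] constructed kernels with an exponent larger than $\pi-\delta$. These results count samples, whatever their precision. Work on quantization, such as [4], counts bits per unit length, and [5] allocates bits to filter coefficients.

However, the weights in (1.2) range over many orders of magnitude, so that distant samples need fewer digits than near ones. We therefore measure localization and robustness by a single quantity, the total number of sample bits read. This cost model comes from the theory of noisy information, see Kacewicz and Plaskota [7].

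1. Every $f\in U_\delta$ satisfies $|f|\le\sqrt{\delta/\pi}<1$. The *bits* of $f(\ell)$ are the binary digits of $(1+f(\ell))/2$. The first $b$ bits form the integer $\lfloor2^{b-1}(1+f(\ell))\rfloor$. They confine $f(\ell)$ to an interval whose midpoint $\tilde f_\ell$ satisfies $|\tilde f_\ell-f(\ell)|\le2^{-b}$. For $b=0$ we have $\tilde f_\ell=0$.
2. In each step an *algorithm* selects any $\ell\in\mathbb Z$ and reads the next bit of $f(\ell)$. Finally it returns a real number. Its decisions may depend on all earlier bits and on independent random choices. Arithmetic is free.
3. The numbers $b_\ell$ of bits read from $f(\ell)$ form the final *allocation*. It is *monotone* if $b_k\le b_\ell$ whenever $|k-\frac12|>|\ell-\frac12|$.

In this paper we show that, for fixed $t\in(0,1)$, the least number of bits which gives $f(t)$ within $2^{-n}$ for all $f\in U_\delta$ equals
$$\gamma\,n^2+\mathcal O(n\ln n),\qquad\gamma:=\frac1{\log_2(1+2\lambda)}. \tag{1.3}$$
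If only monotone allocations are admitted, the least number is
$$\gamma_{\rm mon}\,n^2+\mathcal O(n\ln n),\qquad\gamma_{\rm mon}:=\frac{\delta\cot\frac\delta2-4\ln\sin\frac\delta2}{4\,(\ln\cot\frac\delta4)^2}\,\ln2\;>\;\gamma. \tag{1.4}$$
Both lower bounds hold with probability tending to 1 for one fixed random function. They say nothing about methods which skip leading bits or recode the samples. To our knowledge, neither constant has been determined before.

Several tools are classical. Multiplying $f$ by a bandlimited function before applying (1.1) is the method of, e.g., Knab [10]. Entire functions are built by rounding a zero density in the theory of multipliers [11, Ch. X]. Upper constraints on such densities were introduced for discrete extremal polynomials by Rakhmanov [15]. Inequality (5.3) is a variant of Boole's identity [2]. The main new ingredients are the sharp inequalities of Lemmas 4.1 and 5.1.

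The preliminary Section 2 provides bandlimited functions with prescribed integer zeros. In Section 3 we reduce both upper and lower bounds to a class of functions called profiles. We prove (1.3) in Section 4 and (1.4) in Section 5. The concluding Section 6 compares the constants with those of the sinh-type window.

The letter $C$ and the $\mathcal O$ terms denote constants which may depend on $\lambda$ and, in lower bounds, on $t$.

## 2 Bandlimited functions with prescribed integer zeros

Define $D$ by $(Du)\hat{\ }(\omega)=|\omega|\,\hat u(\omega)$. For real $u,v$ in the Sobolev space $H^{1/2}(\mathbb R)$ put
$$\mathcal E(u,v):=\frac1{2\pi}\int|\omega|\,\hat u\,\overline{\hat v}\,\mathrm d\omega=\frac1{2\pi}\iint\frac{(u(x)-u(y))(v(x)-v(y))}{(x-y)^2}\,\mathrm dx\,\mathrm dy,$$
see [12, Thm. 7.12]. For $u\in H^1(\mathbb R)$ we have $\hat u\in L^1(\mathbb R)$ and $\mathcal E(u,v)=\int v\,Du$, and we take $u$ continuous. Let $P_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel, and let $I_\ell=[\ell-\frac12,\ell+\frac12)$.

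**Lemma 2.1.** *Let $u\in H^1(\mathbb R)$ be real with $|Du|\le\pi$. Then $|P_1*u-u|\le\pi$ and*
$$|u(x)-u(x')|\le8+2\ln(2+\|u\|_\infty),\qquad|x-x'|\le1.$$

*Proof.* The first claim follows from $\partial_y(P_y*u)=-P_y*Du$. The same identity and $\|P_y'\|_{L^1}=2/(\pi y)$ give, with $Y=2+\|u\|_\infty$,
$$|(P_1*u)'|\le|P_Y'*u|+\int_1^Y|P_y'*Du|\,\mathrm dy\le1+2\ln Y.$$
Since $2\pi+1<8$, the second claim follows. ∎

Now let $c\in(0,\pi)$, and let $u\in H^1(\mathbb R)$ be real with $\mu:=(c+Du)/\pi\in[0,1]$ a.e. We round the density $\mu$ to a set of integers by
$$M(x):=\int_0^x\mu,\qquad Z:=\{\ell\in\mathbb Z:\ \lfloor M(\ell+\tfrac12)\rfloor>\lfloor M(\ell-\tfrac12)\rfloor\}.$$
Thus $\ell\in Z$ if $\mu=1$ a.e. on $I_\ell$, and $\ell\notin Z$ if $\mu=0$ a.e. on $I_\ell$. The step function $\nu(x):=\lfloor M(\lfloor x\rfloor+\frac12)\rfloor$ has unit jumps exactly on $Z$, and
$$|\nu-M|\le\tfrac32. \tag{2.1}$$

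**Lemma 2.2.** *Let $n\in\mathbb N$, $t\in[0,1]\setminus Z$ and $d=\min\{1,\operatorname{dist}(t,Z)\}$. Then*
$$g_t(x):=\Big(\operatorname{sinc}\frac{x-t}n\Big)^{10}\lim_{R\to\infty}\prod_{\ell\in Z,\,|\ell|<R}\frac{\ell-x}{\ell-t}$$
*belongs to $\mathcal B_{c+10/n}$, vanishes on $Z$ and satisfies $g_t(t)=1$. With an absolute constant $C$,*
$$|g_t(x)|\le\frac{C\,n^{10}}{d\,(1+|x|)^4}\,\mathrm e^{u(t)-u(x)},\qquad x\in\mathbb R. \tag{2.2}$$

*Proof.* We use the splitting
$$\mathrm d\nu=\tfrac c\pi\,\mathrm ds+\tfrac1\pi\,Du\,\mathrm ds+\mathrm d(\nu-M). \tag{2.3}$$
For each of the three parts, the integral of $1/s$ over $1<|s|<R$ converges as $R\to\infty$. This follows from symmetry, from $Du\in L^2(\mathbb R)$, and from (2.1) with integration by parts, respectively. Hence the product converges locally uniformly on $\mathbb C$ to an entire function $G$. Each factor shows that $|G(x+\mathrm iy)|$ is a non-decreasing function of $|y|$.

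Let $z_0=t+\mathrm i$ and $z=x+\mathrm iy$ with $y\ge1$. The function $k(s)=\ln|s-z|-\ln|s-z_0|$ lies in $H^1(\mathbb R)$ and satisfies
$$\lim_{R\to\infty}\int_{-R}^Rk=\pi(y-1),\qquad Dk=\pi P_1(\cdot-t)-\pi P_y(\cdot-x),\qquad|k|\le\ln(1+|z-z_0|).$$
It vanishes at infinity and, unless $z=z_0$, has at most two critical points. Thus $\|k'\|_{L^1}\le4\|k\|_\infty$. Integrating $k$ against (2.3) and using (2.1), we obtain
$$\ln\frac{|G(z)|}{|G(z_0)|}\le c\,(y-1)+(P_1*u)(t)-(P_y*u)(x)+6\ln(1+|z-z_0|).$$
Since $u$ is bounded, $G$ has exponential type at most $c$. Moreover,
$$|G(z_0)|^2=\prod_{\ell\in Z}\big(1+(\ell-t)^{-2}\big)\le C\,d^{-2}.$$
For $y=1$, Lemma 2.1 now gives
$$|G(x)|\le|G(x+\mathrm i)|\le C\,d^{-1}(1+|x-t|)^6\,\mathrm e^{u(t)-u(x)}.$$
Together with $|\operatorname{sinc}(s/n)|\le2n/(1+|s|)$ this proves (2.2). The Paley–Wiener theorem yields $g_t\in\mathcal B_{c+10/n}$. ∎

## 3 Regularized Shannon sampling with variable precision

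Let $a\in(0,\pi)$. A function $v\ge0$ in $H^1(\mathbb R)\cap L^1(\mathbb R)$ is called an *$a$-profile* if its *density*
$$\rho:=(a+Dv)/\pi$$
satisfies $0\le\rho\le1$ a.e. A profile describes a method which, near $x$, reads the fraction $\rho(x)$ of the samples with accuracy $\mathrm e^{-v(x)}$.

**Theorem 3.1.** *Let $n$ be sufficiently large and $a=\delta+10/n$. Let $v$ be an even $a$-profile, non-increasing on $[0,\infty)$, with $\rho=1$ on $[-1,1]$ and*
$$v(0)=n\ln2+15\ln n. \tag{3.1}$$
*Put $w=v(\cdot-\frac12)$, and let $Z$ and $g_t$ be as in Section 2 with $u=-w$ and $c=\pi-a$. Then for every allocation, every $f\in U_\delta$ and every $t\in[0,1]$,*
$$\Big|f(t)-\sum_{\ell\notin Z}\tilde f_\ell\operatorname{sinc}(\pi(t-\ell))\,g_t(\ell)\Big|\le C\,n^{-3}\,2^{-n}\sup_{\ell\notin Z}2^{-b_\ell}\mathrm e^{w(\ell)}. \tag{3.2}$$
*Further,*
$$\sum_{\ell\notin Z}w(\ell)\le\int v\rho+5\,v(0). \tag{3.3}$$

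*Proof.* Here $\mu=1-\rho(\cdot-\frac12)$. Hence $0,1\notin Z$ and $d=1$. By Lemma 2.2 we have $g_t\in\mathcal B_{\pi-\delta}$, so that $fg_t\in\mathcal B_\pi$. Formula (1.1) for this product gives
$$f(t)=\sum_{\ell\notin Z}f(\ell)\operatorname{sinc}(\pi(t-\ell))\,g_t(\ell).$$
The error is therefore at most $\sum_{\ell\notin Z}2^{-b_\ell}|g_t(\ell)|$. Lemma 2.1 and (3.1) give $\mathrm e^{-w(t)}\le Cn^{-13}2^{-n}$, and (2.2) implies (3.2).

The step function $\lfloor x\rfloor-\nu(x)$ counts $\mathbb Z\setminus Z$. By (2.1) it differs by at most $\frac52$ from $x-M(x)$, whose derivative is $\rho(\cdot-\frac12)$. Since $w$ has total variation $2v(0)$, integration by parts yields (3.3). ∎

The sum in (3.2) is finite, because $\tilde f_\ell=0$ for unread samples. It has the form (1.2) with the window values $\varphi(t-\ell)=g_t(\ell)$.

Conversely, every allocation gives rise to a profile.

**Lemma 3.2.** *Let $a\in(0,\pi)$, and let $b\ge0$ be a step function with compact support. Then there is an $a$-profile $v$ such that*
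$$\rho=1\ \text{ a.e. on }\{v<b\},\qquad\rho=0\ \text{ a.e. on }\{v>b\}.$$
*If $b$ is even and non-increasing on $[0,\infty)$, then $v$ can be chosen with the same properties.*

*Proof.* For real $v\in H^{1/2}(\mathbb R)$ consider
$$\mathcal I(v)=\tfrac12\,\mathcal E(v,v)+a\int_{\mathbb R}(v-b)^++(\pi-a)\int_{\{b>0\}}(b-v)^+\ \in[0,\infty].$$
This functional is convex and, by Fatou's lemma, lower semicontinuous. Further, $\mathcal I(0)<\infty$ and $\mathcal I(v^+)\le\mathcal I(v)$, so there is a non-negative minimizing sequence. For $v\ge0$ we have
$$\|v\|_{L^1}\le\int b+\mathcal I(v)/a,\qquad\|v\|_{L^2}^2\le\|v\|_{L^1}^2/\pi+\mathcal E(v,v).$$
Thus the sequence is bounded in $H^{1/2}(\mathbb R)$. A weak limit point $v\ge0$ is a minimizer and lies in $L^1(\mathbb R)$.

The one-sided derivatives of $\mathcal I$ at $v$ in all directions $\chi\in C_c^\infty(\mathbb R)$ are non-negative. Hence $|\mathcal E(v,\chi)|\le\pi\|\chi\|_{L^1}$, so that $Dv$ is a bounded function. Taking $\chi\ge0$ and $\chi\le0$, we find that $-Dv$ lies a.e. between the left and right derivatives of the integrand with respect to $v$. This means
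$$-a\le Dv\le(\pi-a)\,\mathbf 1_{\{b>0\}},\qquad Dv=\pi-a\ \text{ on }\{v<b\},\qquad Dv=-a\ \text{ on }\{v>b\}.$$

In particular, $(Dv)^+$ is integrable. Take $\chi\ge0$ with $\chi=1$ near 0. Since $\mathcal E$ is invariant under dilation,
$$\Big|\int\chi(x/R)\,Dv(x)\,\mathrm dx\Big|\le\mathcal E(v,v)^{1/2}\,\mathcal E(\chi,\chi)^{1/2}.$$
Letting $R\to\infty$ shows that $(Dv)^-$ is integrable too. Hence $Dv\in L^2(\mathbb R)$ and $v\in H^1(\mathbb R)$.

Finally, for $v\ge0$ we can write
$$\mathcal I(v)=\tfrac12\,\mathcal E(v,v)+a\int v-\pi\int\min\{v,b\}+(\pi-a)\int b.$$
Symmetric decreasing rearrangement preserves $\int v$ and does not increase $\mathcal E(v,v)$, see [12, Lemma 7.17]. If $b$ is symmetric decreasing, comparison of level sets shows that it does not decrease $\int\min\{v,b\}$. So the rearrangement of a minimizer is again a minimizer. ∎

We say that a profile *covers* an allocation if, for every $\ell$, we have $\rho=1$ a.e. on $\{x\in I_\ell:v(x)<b_\ell\ln2\}$.

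The lower bounds will hold for the following random function. Let $\xi=(\xi_k)_{k\in\mathbb Z}$ have independent coordinates, uniformly distributed on $[-1,1)$, and put
$$F_\xi:=\sum_{k\in\mathbb Z}\frac{\xi_k}{2(1+|k|)}\,e_k,\qquad e_k(x):=\sqrt{\delta/\pi}\,\operatorname{sinc}(\delta x-k\pi).$$
Since the $e_k$ form an orthonormal basis of $\mathcal B_\delta$, we always have $F_\xi\in U_\delta$.

**Theorem 3.3.** *Fix $t\in(0,1)$ and $K>0$. Let $n$ be sufficiently large and $a=\delta-10/n$. Assume that an algorithm reads at most $Kn^2$ bits, and that each of its final allocations is covered by an $a$-profile with $\|v\|_\infty\le n\ln2+K$. Then its output $y$ for the input $F_\xi$ satisfies*
$$\mathbb P\big(|F_\xi(t)-y|\le n^{-21}\,2^{-n}\big)\le\frac1n. \tag{3.4}$$

*Proof.* In this proof $C$ may also depend on $K$. Conditioning on its random choices, we may assume that the algorithm is deterministic.

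First we fix a final allocation and a covering profile $v$. Apply Lemma 2.2 with $u=v$ and $c=a$, and put $h=n^{-13}\mathrm e^{-v(t)}g_t\in\mathcal B_\delta$. If $v<b_\ell\ln2$ on all of $I_\ell$, then $\ell\in Z$ and $h(\ell)=0$. Otherwise Lemma 2.1 gives $\mathrm e^{-v(\ell)}\le Cn^22^{-b_\ell}$. By (2.2) and $v\ge0$ we obtain for large $n$
$$|h(x)|\le(1+|x|)^{-4},\qquad|h(\ell)|\le2^{-b_\ell}(1+|\ell|)^{-4},\qquad h(t)\ge n^{-14}\,2^{-n}. \tag{3.5}$$
The coefficients of $h$ are $\langle h,e_k\rangle=\sqrt{\pi/\delta}\,h(k\pi/\delta)$. Hence $n^{-6}h=F_\eta$ for a sequence $\eta$ with $|\eta_k|\le2\sqrt{\pi/\delta}\,n^{-6}(1+|k|)^{-3}$.

Next, let $\Omega$ be the event that
$$|\xi_k|<1-\frac{2\sqrt{\pi/\delta}}{n^4(1+|k|)^3},\qquad\operatorname{dist}\big(2^{b-1}F_\xi(\ell),\mathbb Z\big)>\frac1{n^4(1+|\ell|)^4}$$
for all $k,\ell\in\mathbb Z$ and all integers $1\le b\le Kn^2$. Given $\ell$, choose $k$ nearest to $\delta\ell/\pi$. Then $|k|\le|\ell|$ and $e_k(\ell)\ge\frac2\pi\sqrt{\delta/\pi}$. Conditionally on all coordinates except $\xi_k$, the number $2^{b-1}F_\xi(\ell)$ is uniformly distributed on an interval of length at least $C^{-1}(1+|\ell|)^{-1}$. It therefore lies within $\varepsilon$ of $\mathbb Z$ with probability at most $C\varepsilon(1+|\ell|)$. Summing over all conditions gives $\mathbb P(\Omega)\ge1-Cn^{-2}$.

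Finally, the algorithm is a finite binary decision tree. Let $\Lambda$ be the set of all $\xi$ leading to a given leaf, with output $y$, and let $\eta$ belong to the allocation of this leaf. Put
$$S=\{\xi\in\Lambda\cap\Omega:\ |F_\xi(t)-y|\le n^{-21}2^{-n}\}.$$
Consider the translates $S+j\eta$ for $j=0,\dots,n^2-1$.

- They lie in $\Lambda$. Indeed, by (3.5) and the definition of $\Omega$, no coordinate leaves $[-1,1)$ and none of the bits read changes.
- They have the same probability as $S$, since coordinatewise translation modulo 2 preserves $\mathbb P$.
- They are disjoint, since $F_\eta(t)\ge n^{-20}2^{-n}>2n^{-21}2^{-n}$.

Hence $\mathbb P(S)\le n^{-2}\,\mathbb P(\Lambda)$. Summing over the leaves, we bound the probability in (3.4) by $(1+C)\,n^{-2}\le1/n$. ∎

To apply these theorems we have to find the highest profile of a given cost. This is done in the next two sections.

## 4 Sparse regularized Shannon sampling formula

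The logarithm of the sinh-type window is essentially a multiple of a semicircle, plus a constant. Our profiles are superpositions of the semicircles $\sigma_r(x)=\sqrt{(r^2-x^2)^+}$. The harmonic extension of $\sigma_r$ to the upper half-plane is $\operatorname{Re}(\sqrt{r^2-z^2}+\mathrm iz)$. Its normal derivative gives the integrable function
$$D\sigma_r(x)=1-\frac{|x|}{\sqrt{x^2-r^2}}\,\mathbf 1_{\{|x|>r\}}\le1. \tag{4.1}$$
In particular, $\mathcal E(\sigma_r,\sigma_{r'})=\frac\pi2\min\{r,r'\}^2$.

For a continuous decreasing function $r\colon[a,\pi]\to(0,\infty)$ put
$$V:=\int_a^\pi\sigma_{r(\theta)}\,\mathrm d\theta,\qquad\rho_V:=(a+DV)/\pi.$$
Then $V$ is even, non-increasing on $[0,\infty)$, and supported on $[-r(a),r(a)]$. From (4.1) we obtain
$$\pi\,(1-\rho_V(x))=\int_{\{\theta:\,r(\theta)<|x|\}}\frac{\mathrm d\theta}{\sqrt{1-r(\theta)^2/x^2}}, \tag{4.2}$$
$$V(0)=\int_a^\pi r\,\mathrm d\theta,\qquad\mathcal E(V,V)=\pi\int_a^\pi(\theta-a)\,r^2\,\mathrm d\theta,\qquad\int V\rho_V=\int_a^\pi\big(\theta-\tfrac a2\big)\,r^2\,\mathrm d\theta. \tag{4.3}$$
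Thus $\rho_V=1$ on $[-r(\pi),r(\pi)]$. If the right-hand side of (4.2) never exceeds $\pi$, then $DV$ is bounded and integrable, and $V$ is an $a$-profile.

**Lemma 4.1.** *Let $\kappa(a):=1/\ln\frac{2\pi-a}a$. Every $a$-profile satisfies*
$$\int v\rho\ge\kappa(a)\,\|v\|_\infty^2.$$
*For each $m>0$, the function $V$ with $r(\theta)=m\,\frac{2\pi-a}{2\theta-a}$ is an $a$-profile for which equality holds.*

*Proof.* Put $A=m(2\pi-a)$. For $|x|>m$ let $k=A/|x|$. The substitution $y=2\theta-a$ in (4.2) gives
$$\pi\,(1-\rho_V(x))=\frac12\int_{\max\{a,k\}}^{2\pi-a}\frac{y\,\mathrm dy}{\sqrt{y^2-k^2}}\le\Big(\pi-\frac a2\Big)\sqrt{1-\frac{m^2}{x^2}}, \tag{4.4}$$
with equality for $|x|\le r(a)=A/a$. So $V$ is an $a$-profile. By (4.3),
$$V(0)=\frac A{2\kappa(a)},\qquad\int V\rho_V=\frac{A^2}{4\kappa(a)},\qquad\frac{\mathcal E(V,V)}A=\frac{\pi A}{4\kappa(a)}-\frac\pi2(\pi-a)\,m. \tag{4.5}$$
This proves the equality statement.

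Now let $v$ be any $a$-profile. By translation invariance it suffices to estimate $v(0)$. The Bessel function $J_1$ satisfies $|\omega|\,\hat\sigma_r(\omega)=\pi rJ_1(r|\omega|)$ and $\int_0^\infty J_1(x)\,x^{-1}\,\mathrm dx=1$, with absolute convergence. Since $\hat v\in L^1(\mathbb R)$, Fubini's theorem yields
$$\pi\,v(0)=\int_0^\infty\mathcal E(v,\sigma_r)\,\frac{\mathrm dr}{r^2}.$$
We split this integral at $m$ and $A/a$. For $r<m$ we use
$$\mathcal E(v,\sigma_r)=\int\sigma_r\,Dv\le\tfrac\pi2(\pi-a)\,r^2.$$
For $r>A/a$ we use $\mathcal E(v,\sigma_r)=\int v\,D\sigma_r\le\int v$. Since $V=\frac A2\int_m^{A/a}\sigma_r\,r^{-2}\,\mathrm dr$, the middle part equals $\frac2A\mathcal E(v,V)$, which is at most $\frac1A(\mathcal E(v,v)+\mathcal E(V,V))$. Adding the three bounds and inserting (4.5), we get
$$\pi\,v(0)\le\frac1A\Big(a\int v+\mathcal E(v,v)\Big)+\frac{\pi A}{4\kappa(a)}=\frac\pi A\int v\rho+\frac{\pi A}{4\kappa(a)}.$$
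Minimization over $A>0$ gives the assertion. ∎

**Theorem 4.2.** *Let $\lambda>0$ and $\gamma=1/\log_2(1+2\lambda)$.*

*(i) For all sufficiently large $n$ there is a fixed allocation of at most $\gamma n^2+Cn\ln n$ bits for which a formula as in Theorem 3.1 has error at most $2^{-n}$ for all $f\in U_\delta$ and all $t\in[0,1]$.*

*(ii) For fixed $t\in(0,1)$ and all sufficiently large $n$, every algorithm which reads at most $\gamma n^2$ bits satisfies (3.4).*

*Consequently, for fixed $t\in(0,1)$ the least number of bits which guarantees the error $2^{-n}$ on $U_\delta$ is $\gamma n^2+\mathcal O(n\ln n)$.*

*Proof.* Note that $\gamma=\kappa(\delta)\ln2$ and $\kappa(\delta\pm10/n)=\kappa(\delta)+\mathcal O(1/n)$.

(i) Let $a=\delta+10/n$, and take $v=V$ from Lemma 4.1 with $m$ determined by (3.1). Then $m$ and $r(a)$ have the exact order $n$. In the notation of Theorem 3.1, put $b_\ell=\lceil w(\ell)/\ln2\rceil$ for $\ell\notin Z$, and $b_\ell=0$ for $\ell\in Z$. By (3.2) the error is at most $Cn^{-3}2^{-n}$. Only $\mathcal O(n)$ of the $b_\ell$ are positive, so (3.3) gives
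$$\sum_\ell b_\ell\le\frac{\kappa(a)\,V(0)^2}{\ln2}+\mathcal O(n)=\gamma n^2+\mathcal O(n\ln n).$$

(ii) Let $a=\delta-10/n$. Given a final allocation, apply Lemma 3.2 to the step function $b$ which equals $b_\ell\ln2$ on $I_\ell$. The resulting profile covers the allocation, and $v\rho\le b$ a.e. By Lemma 4.1,
$$\kappa(a)\,\|v\|_\infty^2\le\int b\le\kappa(\delta)\,(n\ln2)^2.$$
Hence $\|v\|_\infty\le n\ln2+C$, and Theorem 3.3 applies.

For the last assertion, combine (i) with (ii) applied to $n-\lceil21\log_2n\rceil$ in place of $n$. ∎

**Remark 4.3.** The optimal formula reads every sample up to a distance of about $m$. Between $m$ and about $(1+2\lambda)\,m$ it reads a subset of the density
$$1-\Big(1-\frac a{2\pi}\Big)\sqrt{1-m^2/x^2},$$
see (4.4). For $\lambda=1$ and $n\to\infty$ the two radii are about $0.27\,n$ and $0.80\,n$, and the density falls from $1$ to about $0.29$. By [6], exact samples would be needed only up to the radius $0.39\,n$.

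## 5 Monotone allocations and monotone window functions

A monotone allocation cannot omit a sample and read a more distant one. This leads to a different extremal problem. Put
$$\kappa_{\rm mon}(a):=\frac{a\cot\frac a2-4\ln\sin\frac a2}{4\,(\ln\cot\frac a4)^2},$$
so that $\gamma_{\rm mon}=\kappa_{\rm mon}(\delta)\ln2$.

We need the Herglotz representation, see [1, Ch. 3]. Suppose that $Q$ maps the upper half-plane holomorphically into itself, and that $-\mathrm iy\,Q(\mathrm iy)$ has a finite limit as $y\to\infty$. Then $Q(\zeta)=\int(\tau-\zeta)^{-1}\,\mathrm d\alpha(\tau)$ with a positive measure $\alpha$ whose total mass is this limit. The measure vanishes on every open interval where $Q$ has continuous real boundary values.

**Lemma 5.1.** *Let the $a$-profile $v$ and the compactly supported step function $b\ge0$ be even and non-increasing on $[0,\infty)$. If $\rho=0$ a.e. on $\{v>b\}$, then*
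$$\int\min\{v,b\}\ge\kappa_{\rm mon}(a)\,v(0)^2.$$

*Proof.* Assume $v\not\equiv0$. Write $s=\sin\frac a2$, $c=\cos\frac a2$ and $p=-v'$, and define $m>0$ by
$$\int_{\mathbb R}v=\int_0^\infty2x\,p(x)\,\mathrm dx=\pi m^2\cot\tfrac a2.$$
For $\zeta\in\mathbb C\setminus[0,\infty)$ put
$$N(\zeta)=a+\frac1\pi\int_0^\infty\frac{2x\,p(x)}{x^2-\zeta}\,\mathrm dx,\qquad Q(\zeta)=\frac{1+\cos a}{1+\cos N(\zeta)}-1.$$
The function $p$ is odd, and $Dv$ is the Hilbert transform of $v'$. Therefore, for $z=x+\mathrm iy$ with $y>0$,
$$N(z^2)=a+\frac1\pi\int_{\mathbb R}\frac{p(\tau)}{\tau-z}\,\mathrm d\tau=\pi\,(P_y*\rho)(x)+\mathrm i\,(P_y*p)(x). \tag{5.1}$$
Since $Dv\in L^2(\mathbb R)$, the density $\rho$ is neither identically 0 nor identically 1. Hence $0<\operatorname{Re}N<\pi$. Moreover, $\operatorname{Im}N(\zeta)>0$ for $\operatorname{Im}\zeta>0$, because $p\ge0$ on $(0,\infty)$. Thus $Q$ maps the upper half-plane into itself. It is real on $(-\infty,0)$, and
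$$\lim_{y\to\infty}-\mathrm iy\,Q(\mathrm iy)=\frac{\tan(a/2)}\pi\int v=m^2.$$
So $Q$ is represented by a measure $\alpha$ of mass $m^2$ on $[0,\infty)$.

*Step 1: the height of $v$.* Fubini's theorem gives $v(0)=\int_0^\infty(N(-y^2)-a)\,\mathrm dy$, where $a<N(-y^2)<\pi$. Let $\theta\in(a,\pi)$. If $N(-y^2)>\theta$, then
$$\frac{c^2}{\cos^2(\theta/2)}-1<Q(-y^2)\le\frac{m^2}{y^2}.$$
Solving for $y$ and integrating over the levels $\theta$, we obtain
$$v(0)\le m\int_a^\pi\frac{\cos(\theta/2)\,\mathrm d\theta}{\sqrt{\sin^2(\theta/2)-s^2}}=2m\ln\cot\tfrac a4. \tag{5.2}$$

*Step 2: the set where $v>b$.* After changing finitely many values, $b$ is upper semicontinuous, so that $O=\{x>0:v(x)>b(x)\}$ is open. Let $(x_1,x_2)$ be a component of $O$. On it we have $b\ge v(x_2)$, where $v(\infty)=0$. Hence
$$\int_{x_1}^{x_2}(v-b)\le\int_{x_1}^{x_2}(x-x_1)\,p(x)\,\mathrm dx.$$
Since $\rho=0$ a.e. on $(x_1,x_2)$, the reflection principle continues (5.1) analytically across this interval, with values $\mathrm ip(x)$. Thus $Q$ has continuous real boundary values on $(x_1^2,x_2^2)$, namely
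$$q(x):=-Q(x^2)=1-\frac{c^2}{\cosh^2(p(x)/2)}\in[s^2,1).$$
Therefore $\alpha$ vanishes on $(x_1^2,x_2^2)$, and there
$$Q'(\zeta)>0,\qquad(-\zeta\,Q(\zeta))'=-\int\frac{\tau\,\mathrm d\alpha(\tau)}{(\zeta-\tau)^2}\le0.$$
So $x^2q(x)$ is non-increasing on $(x_1,x_2)$. As $q<1$, it follows that $x\sqrt{q(x)}\le x_1$. Summing over the components, we get
$$\int_{\mathbb R}(v-b)^+\le\int_O2x\,\big(1-\sqrt{q(x)}\big)\,\Pi(q(x))\,\mathrm dx,\qquad\Pi(q):=2\operatorname{arcosh}\frac c{\sqrt{1-q}}.$$

*Step 3: change of variables.* Fix $q>0$. The function $1/q-1/(Q+q)$ also maps the upper half-plane into itself, and its measure has mass $m^2/q^2$. This measure has an atom of size $1/Q'(x^2)$ at $x^2$ for every $x\in O$ with $q(x)=q$. Hence
$$\sum_{x\in O:\ q(x)=q}\frac1{Q'(x^2)}\le\frac{m^2}{q^2}. \tag{5.3}$$
We substitute $q=-Q(x^2)$ on each component and apply (5.3). Then we integrate by parts, using $\Pi'(q)=c/((1-q)\sqrt{q-s^2})$, and set $q=y^2$. This gives
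$$\begin{aligned}\frac1{m^2}\int_{\mathbb R}(v-b)^+&\le\int_{s^2}^1\Pi(q)\,\frac{1-\sqrt q}{q^2}\,\mathrm dq=\int_{s^2}^1\Pi'(q)\,(q^{-1/2}-1)^2\,\mathrm dq\\&=2c\int_s^1\Big(\frac1y-\frac2{1+y}\Big)\frac{\mathrm dy}{\sqrt{y^2-s^2}}\\&=\Big[\frac{2c}s\arccos\frac sy-4\operatorname{arcosh}\frac{y+s^2}{s(1+y)}\Big]_{y=s}^{y=1}=(\pi-a)\cot\tfrac a2+4\ln s.\end{aligned}$$
Consequently,
$$\int\min\{v,b\}=\int v-\int(v-b)^+\ge m^2\big(a\cot\tfrac a2-4\ln s\big).$$
Together with (5.2) this proves the lemma. ∎

**Theorem 5.2.** *For every $\lambda>0$ we have $\gamma_{\rm mon}>\gamma$. If all final allocations are required to be monotone, then Theorem 4.2 holds with $\gamma_{\rm mon}$ in place of $\gamma$.*

*Proof.* Consider $V$ with $r(\theta)=m/\sin(\theta/2)$. For $|x|>m$ let $k=\sqrt{1-m^2/x^2}$. The substitution $y=\cos(\theta/2)$ in (4.2) gives
$$\pi\,(1-\rho_V(x))=2\int_0^{\min\{\cos(a/2),\,k\}}\frac{\mathrm dy}{\sqrt{k^2-y^2}}\le\pi,$$
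with equality for $|x|\le r(a)$. So $V$ is an $a$-profile with $\rho_V=1$ for $|x|\le m$ and $\rho_V=0$ for $m<|x|\le r(a)$. By (4.3),
$$V(0)=2m\ln\cot\tfrac a4,\qquad\int V\rho_V=m^2\big(a\cot\tfrac a2-4\ln\sin\tfrac a2\big)=\kappa_{\rm mon}(a)\,V(0)^2.$$
Since $(\theta-\frac a2)\,r(\theta)$ is not constant, the Cauchy–Schwarz inequality and (4.3) yield
$$V(0)^2<\int V\rho_V\cdot\int_a^\pi\frac{\mathrm d\theta}{\theta-a/2}=\frac{\kappa_{\rm mon}(a)}{\kappa(a)}\,V(0)^2.$$
Hence $\gamma_{\rm mon}>\gamma$.

(i) Let $a=\delta+10/n$ and $v=V$, with $m$ determined by (3.1). In the notation of Theorem 3.1, put $b_\ell=\lceil w(\ell)/\ln2\rceil$ for $|\ell-\frac12|<m+\frac12$, and $b_\ell=0$ otherwise. This allocation is monotone. It reads at most two samples with index in $Z$, so by (3.3) it has at most $\gamma_{\rm mon}n^2+\mathcal O(n\ln n)$ bits.

Let $\ell\notin Z$ with $|\ell-\frac12|\ge m+\frac12$. Since $\mu=1$ for $m<|x-\frac12|\le r(a)$, the cell $I_\ell$ contains a point with $|x-\frac12|>r(a)$, where $w$ vanishes. Lemma 2.1 gives $\mathrm e^{w(\ell)}\le Cn^2$. By (3.2) the error is therefore at most $Cn^{-1}2^{-n}$.

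(ii) Let $a=\delta-10/n$, and let $(b_\ell)$ be monotone with $\sum b_\ell\le\gamma_{\rm mon}n^2$. Put $b_\ell'=\max\{b_\ell,b_{1-\ell}\}$, and let $b=b_\ell'\ln2$ on $I_\ell$. Up to finitely many points, $b$ is symmetric decreasing about $\frac12$. After a shift, Lemma 3.2 provides a profile $v$ with the same symmetry which covers $(b_\ell)$.

From $\int v\rho\le\int b=\mathcal O(n^2)$ and Lemma 4.1 we get $\|v\|_\infty=\mathcal O(n)$. Monotonicity implies $2b_{j+1}'\le b_j+b_{1-j}$ for $j\ge1$, so that $\sum_{\ell\ne0,1}b_\ell'\le\sum_\ell b_\ell$. Now Lemma 5.1 gives
$$\kappa_{\rm mon}(a)\,\|v\|_\infty^2\le\int\min\{v,b\}\le2\|v\|_\infty+\kappa_{\rm mon}(\delta)\,(n\ln2)^2.$$
Hence $\|v\|_\infty\le n\ln2+C$, and Theorem 3.3 applies. The last assertion follows as in Theorem 4.2. ∎

We now return to the windows of [8]. We use the worst-case noise model of that paper, with an individual noise level for each sample.

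**Corollary 5.3.** *Fix $\lambda>0$ and $t\in(0,1)$, and let $n$ be sufficiently large. Let $\varphi$ be any monotone window function, $m\in\mathbb N$, and $(b_\ell)$ any allocation, monotone or not. Assume that*
$$|f(t)-(R_{\varphi,m}\tilde f)(t)|\le2^{-n}$$
*for all $f\in U_\delta$ and all real sequences with $|\tilde f_\ell-f(\ell)|\le2^{-b_\ell}$, $\ell\in\mathbb Z$. Then $\sum_\ell b_\ell\ge\gamma_{\rm mon}n^2-Cn\ln n$.*

*Proof.* The worst-case error equals
$$\sup_{f\in U_\delta}|f(t)-(R_{\varphi,m}f)(t)|+\sum_{|t-\ell|\le m}\frac{\sin\pi t}{\pi\,|t-\ell|}\,\varphi(t-\ell)\,2^{-b_\ell}.$$
The weights in the sum are non-increasing in $|t-\ell|$. So the error does not grow if we reorder the $b_\ell$ to be non-increasing in $|t-\ell|$. The new allocation is monotone, because $|k-\frac12|>|\ell-\frac12|$ implies $|k-t|>|\ell-t|$. Now apply Theorem 5.2. ∎

## 6 Conclusion

For samples read from the leading bit on, we have found the exact leading constant in the number of bits needed for one function value, both for arbitrary and for monotone allocations.

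For comparison, consider the sinh-type window with the error rate $\mathrm e^{-m(\pi-\delta)}$ given in [8, 9], and choose $m(\pi-\delta)=n\ln2+\mathcal O(\ln n)$. A common precision for all $2m$ samples leads to the constant $\frac{2(1+\lambda)}{\pi\lambda}\ln2$. The graded precision $b_\ell=\lceil(\pi-\delta)\,\sigma_m(t-\ell)/\ln2\rceil$ leads to $\gamma_{\sinh}=\frac{1+\lambda}{2\lambda}\ln2$. The table lists the coefficients of $n^2$.

| $\lambda$ | sinh, common precision | $\gamma_{\sinh}$ | $\gamma_{\rm mon}$ | $\gamma$ |
|---|---|---|---|---|
| 1/2 | 1.324 | 1.040 | 1.025 | 1.000 |
| 1 | 0.883 | 0.693 | 0.660 | 0.631 |
| 2 | 0.662 | 0.520 | 0.458 | 0.431 |
| 7 | 0.504 | 0.396 | 0.275 | 0.256 |

The ratio $\gamma_{\sinh}/\gamma=\frac{1+\lambda}{2\lambda}\ln(1+2\lambda)$ equals $1+\lambda^2/3+\mathcal O(\lambda^3)$ as $\lambda\to0$, and it grows like $\frac12\ln\lambda$ as $\lambda\to\infty$. Thus the sinh-type window with graded precision is almost optimal for small oversampling, whereas the possible gain over this count is unbounded for large oversampling. By Corollary 5.3, no monotone window reaches $\gamma$ under worst-case noise for any $\lambda>0$.

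The results are asymptotic, and we have not optimized the remainder terms. The constant $\gamma_{\rm mon}$ is attained by a monotone allocation. We have not shown that it is also attained by a monotone window function.
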